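# Distributed Algorithms for Relaxed Average Consensus With Convergence Time Governed by Electrical Flow Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Cai, Zhang, and Fu solve a penalized average consensus problem on loopy graphs with a guaranteed error-halving time that grows linearly in the penalty. We give a deterministic algorithm for the same problem on any connected, undirected, synchronous network. Like theirs, it computes with real numbers, needs no identifiers or global knowledge, and uses constant storage and computation per neighbor. After a start-up of four times the diameter, its error bound halves every $\ell\,\mathrm{polylog}\,\Lambda$ iterations. Here $\ell$ is the largest mean hop length of an electrical current, and $\Lambda$ is the trace of the system matrix divided by the smallest node weight. The length $\ell$ never exceeds the number of nodes, whatever the penalty. Up to a logarithm, it is also at most the square root of the earlier halving time. More generally, the new halving time matches or beats, up to factors polylogarithmic in $\Lambda$, every halving time that any algorithm guarantees on all covers of the network with a prefactor polynomial in their $\Lambda$.**

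***Index Terms*—Anonymous networks, average consensus, convergence rate, distributed algorithms, electrical flows.**

## I. Introduction

AVERAGING over a network with loops can be approached by penalizing disagreement between neighbors. Given data $y_i$, weights $w_i>0$, and a penalty $\gamma>0$, the nodes compute $x^\star=(\gamma L+W)^{-1}Wy$, where $L$ is the graph Laplacian and $W=\mathrm{diag}\{w_i\}$. The main result of Xie *et al.* [1, Theorem 4] is that a message-passing algorithm with purely local inputs achieves

$$|\hat x_i(k)-x_i^\star|\le \eta^{k-1}r_{\max},\qquad \eta=\max_i\frac{(|\mathcal N_i|-1)\gamma}{w_i+(|\mathcal N_i|-1)\gamma}, \tag{1}$$

where $\mathcal N_i$ is the neighbor set of node $i$ and $r_{\max}$ does not depend on $k$. We call $\tau$ the *halving time* of a bound proportional to $2^{-k/\tau}$. For large $\gamma$, the halving time of (1) has order $1/(1-\eta)$, which is linear in $\gamma$. Yet $\gamma$ must be large for $x^\star$ to approximate the average.

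The iteration in [1] is a form of consensus propagation [2], and hence of Gaussian belief propagation. Its rate was bounded in [3] by the spectral radius $\rho$ of the Jacobi iteration, and this was refined in [4]. Chebyshev iteration has halving time $O((1-\rho)^{-1/2})$ if $\rho$ is known [5]. For plain averaging, acceleration is available given spectral information [6] or a bound on the number of nodes $n$ [7].

Another line of work gives the nodes more power. With identifiers, randomness, and unrestricted local storage and computation, Forster *et al.* [8] solve Laplacian systems with polynomially bounded weights in $n^{o(1)}(\sqrt n+d)$ iterations per bit, where $d$ is the diameter. For a known topology, [9] replaces $\sqrt n+d$ by the shortcut quality, which is at least of order $d$.

In this paper, we stay within the resources of [1] and bound the halving time by a different quantity. View the network as a resistor circuit in which node $i$ is grounded through conductance $w_i$. The *flow length* $\ell$ is the mean number of hops that a unit current takes to reach the ground, for the worst injection node. Let $\Lambda=\mathrm{tr}(\gamma L+W)/\min_i w_i$. For synchronous networks with exact real arithmetic, we prove the following.

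1) Given constant-factor upper bounds on $\ell$ and $\log\Lambda$, and a bound on the data, halving time $\tau_*=O(\ell\log^2\Lambda)$ is achievable (Theorem 1).
2) With no global knowledge, halving time $O(\tau_*\log^3\tau_*)$ is achievable from iteration $4d$ onward, with prefactor $24\Lambda^2\|y\|_\infty$ (Theorem 4, our main result).
3) For $\ell\ge3$, any halving time guaranteed on all covers of a network, with a prefactor polynomial in their $\Lambda$, is $\Omega(\ell/\log\Lambda)$ (Corollary 1). In particular, $\ell=O((1-\eta)^{-1/2}\log\Lambda)$. Also, $\ell=O((n^2d)^{1/3})$ for all $\gamma$ and $w_i$ (Theorem 3).

The gain over (1) is thus at least quadratic, up to logarithms, and can be much larger. Section VI gives a network where our halving time is polylogarithmic in $n$, while the bounds of [1], [3], [5], [8], and [9] are at least of order $\sqrt n$. When $\ell$ is much larger than $\sqrt n+d$, the solvers of [8] and [9] have the better bound in their more powerful model.

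Flow length has been studied in connection with oblivious routing [10]–[12], but we know of no earlier solver whose iteration count it governs. Our basic step is the mirror-prox step [13]. Our energy function follows Sherman's idea of coupling an $\ell_1$ geometry on edges with an $\ell_\infty$ geometry on nodes [14], and its analysis is in the spirit of [15]. Restarting on the residual in such norms is used in [16]. Covering arguments go back to [17], and were applied to quadratic message passing in [18]. What we add is an explicit energy that needs no global normalization, and a restart rule under which the errors in Ohm's law telescope.

Section II states the problem. Section III treats the case of known bounds, and Section IV studies the flow length. Section V removes the need for global knowledge. Examples and conclusions follow in Sections VI and VII.

## II. Problem Description

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a simple, connected, undirected graph with $n\ge3$ nodes, $m$ edges, and diameter $d$. We allow each edge its own penalty $\gamma_{ij}>0$ and consider

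$$\min_x\ \sum_{i\in\mathcal V}w_i(x_i-y_i)^2+\sum_{(i,j)\in\mathcal E}\gamma_{ij}(x_i-x_j)^2. \tag{2}$$

The problem in [1] is the *uniform* case $\gamma_{ij}=\gamma$. We take $y_i$ scalar, since vector data can be treated coordinatewise.

Node $i$ knows $w_i$, $y_i$, and the penalties on its edges. It can tell its links apart, but has no identifier. All nodes start together and obey the three constraints of [1]:

1) *Communication:* one exchange with each neighbor per iteration.
2) *Computation:* $O(|\mathcal N_i|)$ operations per iteration.
3) *Storage:* $O(|\mathcal N_i|)$ numbers.

Operations on real numbers, including square roots and exponentials, are exact and have unit cost.

A *branch* is either an edge $(i,j)$, with conductance $c_e=\gamma_{ij}$, or a link from a node $i$ to the ground, with $c_e=w_i$. Let $B$ have the row $(\mathbf e_i-\mathbf e_j)^T$ for each edge, oriented arbitrarily, and the row $\mathbf e_i^T$ for each ground link. With $C=\mathrm{diag}\{c_e\}$, put

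$$A=B^TCB,\qquad F=CBA^{-1},\qquad \Pi=A^{-1}W.$$

The solution of (2) is $x^\star=\Pi y$. The vector $F\mathbf e_i$ is the current produced by a unit injection at node $i$. Define

$$\ell=\max_i\|F\mathbf e_i\|_1,\qquad \Lambda=\frac{\mathrm{tr}A}{\min_i w_i}\ge n. \tag{3}$$

It follows that, for all vectors $r$ and $p$,

$$\|Fr\|_1\le\ell\|r\|_1,\qquad \|F^Tp\|_\infty\le\ell\|p\|_\infty. \tag{4}$$

Let $D$ be the diagonal of $A$. By *the walk* we mean the random walk that moves from $j$ to a neighbor $j'$ with probability $\gamma_{jj'}/A_{jj}$, and stops with probability $w_j/A_{jj}\ge1/\Lambda$. The next facts are classical [19].

*Lemma 1:*

1) The walk from $i$ stops at $j$ with probability $\Pi_{ij}$. Its expected net number of crossings of an edge $e$ is $F_{ei}$.
2) The current $F\mathbf e_i$ is a convex combination of unit flows along paths from $i$ to the ground on which the potential strictly decreases. In particular, $\ell\ge1$.
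3) $\|x^\star\|_\infty\le\|y\|_\infty$ and $\|W^{-1}A\|_\infty\le\Lambda$.

*Proof:* The expected numbers of visits form the matrix $\sum_{t\ge0}(I-D^{-1}A)^t=A^{-1}D$. Multiplying by the stopping and moving probabilities gives 1). Current runs from higher to lower potential, so it has no directed cycle and decomposes into paths. This gives 2). Finally, $\Pi$ is stochastic by 1), and $\sum_j|A_{ij}|\le\sum_jA_{jj}$. ■

## III. Distributed Algorithm With Known Bounds

### A. Distributed Algorithm

The state $z=(q,p)$ consists of a number $q_i$ for each node and a number $p_e$ for each branch. Given $\epsilon\in(0,1]$, define

$$\chi_e=\epsilon c_e\cosh p_e,\qquad \mu_i=\sum_{e\ni i}\chi_e,\qquad s_i=\sqrt{q_i^2+\mu_i^2},$$

and the *energy* $H(z)=\sum_i(s_i+\mu_i)$. Each term is convex in $(q_i,\mu_i)$ and increasing in $\mu_i$, and $\mu_i$ is convex in $p$. Hence $H$ is convex. Its gradient $\nabla H=(u,f)$ is

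$$u_i=\frac{q_i}{s_i},\qquad f_e=\epsilon c_e\sinh p_e\sum_{i\in e}\Big(1+\frac{\mu_i}{s_i}\Big). \tag{5}$$

The last sum runs over the one or two nodes of branch $e$, so it lies in $[1,4]$. Also $|u_i|<1$.

We regard $u$ as potentials and $f$ as currents. Given node vectors $r$ and $v$, the violations of Kirchhoff's and Ohm's laws are

$$X(u,f)=\big(r-B^Tf,\ \ B(u-v)-C^{-1}f\big).$$

They vanish at

$$u^*=v+A^{-1}r,\qquad f^*=Fr. \tag{6}$$

One *step* maps $z$ to $z^+$ through

$$z'=z+\delta X(\nabla H(z)),\qquad z^+=z+\delta X(\nabla H(z')),\qquad \delta=\tfrac1{400}. \tag{7}$$

We write $\nabla H(z')=(u',f')$.

**Algorithm 1** Distributed Algorithm With Known Bounds

**Inputs:** The local data, and common parameters $\bar\ell,J\in\mathbb N$ and $M>0$.

**Outputs:** $\hat x_i(k)$ is the current value of $x_i$.

**Initialization:** Set $x=0$, $\sigma=M$, and $T=32J\bar\ell$.

**Main loop:** Repeat the following *round*.

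1) Set $r=(Wy-Ax)/(2\sigma)$, $v=0$, and $p=0$.
2) For $j=0,\dots,J-1$, run an *epoch*:
   - Set $\epsilon=4^{-j}$ and $q=0$, leaving $p$ unchanged.
   - Perform $T/\delta$ steps (7) with $r$ and $v$ fixed.
   - Replace $v$ by the mean of $u'$ over these steps, and replace $r$ by $q/T$.
3) Replace $x$ by $x+2\sigma v$, and then halve $\sigma$.

### B. Complexity Analysis

Node $i$ stores a fixed number of scalars, and $p_e$ for each of its branches. From these it computes $\mu_i$, $s_i$, and $u_i$. To evaluate $X(\nabla H(z))$, it sends the two numbers $u_i-v_i$ and $\mu_i/s_i$ to its neighbors. Both ends of an edge can then compute $f_e$ and update $p_e$. Reversing an edge only changes the signs of $p_e$ and $f_e$, so each node may orient all its edges outward.

All three constraints therefore hold. A step takes two iterations and line 1) takes one, so a round lasts

$$\tau(\bar\ell,J)=1+25600\,\bar\ell J^2 \tag{8}$$

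iterations. Since $\|v\|_\infty\le1$ throughout, every choice of parameters gives

$$\|\hat x(k)\|_\infty\le4M. \tag{9}$$

### C. Convergence Analysis

Two lemmas describe a single step. The first bounds $p$, and the second supplies a Lyapunov function.

*Lemma 2:* At the start and end of every step, $\epsilon\cosh p_e\le5$ for all $e$. Moreover, $|p_e'-p_e|\le26\delta$ and $|p_e^+-p_e|\le26\delta$.

*Proof:* The first claim holds when $p=0$, and decreasing $\epsilon$ preserves it. Assume that it holds at the start of a step. Let $t,t',t^+$ be the values of $\epsilon\cosh p_e$ at $z,z',z^+$. We use $\cosh(a+b)\le e^{|b|}\cosh a$ and $e^{26\delta}<1.07$.

We have $|(B(u-v))_e|\le4$ and $|f_e|/c_e\le4t\le20$. So $|p'_e-p_e|\le24\delta$ and $t'\le5.35$. Therefore $|p_e^+-p_e|\le(4+4t')\delta\le26\delta$.

If $t\le4.6$, then $t^+\le1.07t<5$. If $t>4.6$, then $|p_e|>2$, so $p_e$, $p_e'$, and $p_e^+$ have the same sign. Also $t'>4.6/1.07>\sqrt{17}$, which gives

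$$|f'_e|/c_e\ge\epsilon|\sinh p'_e|=\sqrt{t'^2-\epsilon^2}>4.$$

The term $-f'_e/c_e$ thus decides the direction of the update, and $p_e$ moves toward zero. Hence $t^+\le t\le5$. ■

*Lemma 3:* Within an epoch, the function $V(z)=H(z)-q^Tu^*-p^Tf^*$ satisfies $V(z^+)\le V(z)$.

*Proof:* Using the values of $\mu$ and $\chi$ at $z$, define the mutually dual norms

$$\|(\xi,\pi)\|^2=\sum_i\frac{\xi_i^2}{\mu_i}+\sum_e\chi_e\pi_e^2,\qquad \|(a,b)\|_*^2=\sum_i\mu_ia_i^2+\sum_e\frac{b_e^2}{\chi_e}.$$

Let $\mathcal S$ be the convex set of states $(\tilde q,\tilde p)$ with $\|\tilde p-p\|_\infty\le1/4$. By Lemma 2, it contains $z'$ and $z^+$.

*Step 1 (Smoothness of $H$):* Differentiate at an arbitrary state, marked by tildes, in a direction $(\xi,\pi)$. The second derivative of $\mu_i$ is $\ddot\mu_i=\sum_{e\ni i}\tilde\chi_e\pi_e^2$. The first satisfies $\dot\mu_i^2\le\tilde\mu_i\ddot\mu_i$, by the Cauchy–Schwarz inequality and $|\sinh|\le\cosh$. The Hessian of the Euclidean norm at $(\tilde q_i,\tilde\mu_i)$ is at most $I/\tilde s_i\preceq I/\tilde\mu_i$. Therefore

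$$\ddot H\le\sum_i\Big(\frac{\xi_i^2+\dot\mu_i^2}{\tilde\mu_i}+2\ddot\mu_i\Big)\le\sum_i\frac{\xi_i^2}{\tilde\mu_i}+6\sum_e\tilde\chi_e\pi_e^2.$$

On $\mathcal S$, the values $\tilde\mu$ and $\tilde\chi$ are within a factor $e^{1/4}<4/3$ of $\mu$ and $\chi$. So

$$\ddot H\le8\|(\xi,\pi)\|^2\quad\text{on }\mathcal S. \tag{10}$$

*Step 2 (Size of $X$):* The Cauchy–Schwarz inequality gives

$$\sum_i\frac{(B^Tb)_i^2}{\mu_i}\le2\sum_e\frac{b_e^2}{\chi_e},\qquad \sum_e\chi_e(Ba)_e^2\le2\sum_i\mu_ia_i^2.$$

Lemma 2 gives $\chi_e/c_e\le5$. Hence the linear part of $X$ satisfies

$$\|(-B^Tb,\ Ba-C^{-1}b)\|\le(\sqrt2+5)\|(a,b)\|_*\le7\|(a,b)\|_*. \tag{11}$$

*Step 3 (Discretization error):* Let $g=(a,b)=\nabla H(z)-\nabla H(z')$ and

$$\Delta(\zeta)=H(\zeta)-H(z')-\langle\nabla H(z'),\zeta-z'\rangle.$$

By convexity, $\Delta\ge0$. From (7), (10), and (11),

$$\Delta(z^+)\le4\|z^+-z'\|^2\le196\,\delta^2\|g\|_*^2.$$

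Next, put $\zeta=z-\frac1{40}\big((\mu_ia_i)_i,(b_e/\chi_e)_e\big)$. Since $|b_e|\le|f_e|+|f'_e|\le9\chi_e$, we have $\zeta\in\mathcal S$. As $\nabla\Delta(z)=g$, inequality (10) yields

$$0\le\Delta(\zeta)\le\Delta(z)-\Big(\frac1{40}-\frac4{40^2}\Big)\|g\|_*^2.$$

Thus $\Delta(z)\ge\frac9{400}\|g\|_*^2\ge\Delta(z^+)$.

*Step 4 (Dissipation):* By the definition of $\Delta$,

$$V(z^+)-V(z)=\Delta(z^+)-\Delta(z)+\delta\big\langle(u'-u^*,f'-f^*),\,X(u',f')\big\rangle.$$

Subtract $X(u^*,f^*)=0$ inside the inner product. The terms containing $B$ cancel, leaving $-(f'-f^*)^TC^{-1}(f'-f^*)\le0$. ■

*Theorem 1:* Suppose $\bar\ell\ge\ell$, $J\ge4+\log_2\Lambda$, and $M\ge\|y\|_\infty$. Then Algorithm 1 satisfies

$$\|\hat x(k)-x^\star\|_\infty\le M\,2^{-\lfloor k/\tau(\bar\ell,J)\rfloor}\qquad\forall\,k\ge0.$$

*Proof:* Initially $\|x-x^\star\|_\infty\le\sigma$, by Lemma 1. We show that each round preserves this inequality. Let $r^j,v^j,p^j,\mu^j$ be the values at the start of epoch $j$. The index $j=J$ denotes the final values, with $\mu^J$ evaluated at $\epsilon=4^{-J}$. Put

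$$\theta=A^{-1}r^0=\frac{x^\star-x}{2\sigma},\qquad\text{so that}\quad\|\theta\|_\infty\le\tfrac12.$$

By Lemma 2, $\|p^j\|_\infty\le\ln(10\cdot4^{J-1})\le2J$ for all $j\le J$.

*Step 1 (The target hardly moves):* Let $\bar f$ be the mean of $f'$ over epoch $j$. Summing (7) over the epoch gives

$$r^{j+1}=r^j-B^T\bar f,\qquad \frac{p^{j+1}-p^j}{T}=B(v^{j+1}-v^j)-C^{-1}\bar f.$$

Multiply the second identity by $F^T=A^{-1}B^TC$ and use the first:

$$\frac{F^T(p^{j+1}-p^j)}T=(v^{j+1}+A^{-1}r^{j+1})-(v^j+A^{-1}r^j).$$

These identities telescope, because $p$ is not reset between epochs. By (4),

$$\|v^j+A^{-1}r^j-\theta\|_\infty=\frac{\|F^Tp^j\|_\infty}{T}\le\frac{2J\ell}{T}\le\frac1{16}. \tag{12}$$

In particular, the vector $u^*$ in (6) has $\|u^*\|_\infty\le3/4$ in every epoch.

*Step 2 (The residual decays):* Define $E_j=2\|\mu^j\|_1+4J\ell\|r^j\|_1$. At the start of epoch $j$, we have $q=0$ and $H=2\|\mu^j\|_1$. At its end, $q=Tr^{j+1}$ and $\mu=4\mu^{j+1}$, and $H\ge\|q\|_1+\|\mu\|_1$. Lemma 3 and (4) therefore give

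$$\frac T4\|r^{j+1}\|_1+4\|\mu^{j+1}\|_1\le2\|\mu^j\|_1+(p^{j+1}-p^j)^TFr^j\le E_j.$$

Since $T/4\ge8J\ell$, the left side is at least $2E_{j+1}$. Hence $E_J\le2^{-J}E_0$.

Now $\|\mu^0\|_1=\mathrm{tr}A$, and $\|r^0\|_1\le\frac12\sum_{i,i'}|A_{ii'}|\le\mathrm{tr}A$. So $E_0\le8J\ell\,\mathrm{tr}A$ and $\|r^J\|_1\le2^{1-J}\mathrm{tr}A$. Because $A^{-1}=\Pi W^{-1}$ with $\Pi$ stochastic,

$$\|A^{-1}r^J\|_\infty\le2^{1-J}\Lambda\le\tfrac18.$$

Together with (12), this gives $\|v^J-\theta\|_\infty<1/4$. After line 3), the error is $2\sigma\|v^J-\theta\|_\infty\le\sigma/2$, as required. ■

*Remark 1:* The proof measures potentials in the maximum norm and currents in the $\ell_1$ norm, and $\ell$ is the constant linking them in (4). The sizes of the conductances otherwise enter only through $J$.

## IV. Properties of the Flow Length

### A. A Lower Bound for All Algorithms

A network $\mathcal G'$ is a *cover* of $\mathcal G$ if some map from its nodes onto $\mathcal V$ is a bijection on each neighborhood and preserves weights and penalties. The data on a cover are arbitrary. We write $\Lambda'$ for its value of (3).

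*Theorem 2:* If $\ell\ge3$, then $\mathcal G$ has a connected cover with $\Lambda'\le7\Lambda^3$ on which the following holds. For every algorithm obeying constraint 1) and every $k\le(\ell-1)/2$, some data with $\|y\|_\infty=1$ give

$$\|\hat x(k)-x^\star\|_\infty\ge\frac1{4\Lambda^2}.$$

The algorithm may know the network and have unlimited resources. If it is randomized, the bound holds in expectation.

*Proof:* Choose a node $o$ with $\|F\mathbf e_o\|_1=\ell$. Let $\omega_{ij}=-\omega_{ji}\in\{0,\pm1\}$ be the sign of the current $F\mathbf e_o$ from $i$ to $j$. For the walk from $o$, let $\Theta$ be the number of moves, and $Z$ the sum of $\omega$ over these moves. The ground links carry total current 1, so Lemma 1 gives $\mathbb EZ=\ell-1$.

We have $|Z|\le\Theta$ and $\Pr(\Theta\ge t)\le(1-1/\Lambda)^t$, so $\mathbb E\Theta^2\le2\Lambda^2$. Put $\beta=(\ell-1)/2\ge1$. By the Cauchy–Schwarz inequality,

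$$2\beta=\mathbb EZ\le\beta+\sqrt{2\Lambda^2\Pr(Z>\beta)},$$

so $\Pr(Z>\beta)\ge1/(2\Lambda^2)$. For $N=\lceil6\Lambda^2\rceil$, Markov's inequality gives $\Pr(\Theta>N/2)\le1/(4\Lambda^2)$. Hence

$$\Pr(\beta<Z\le N/2)\ge\frac1{4\Lambda^2}. \tag{13}$$

On $\mathcal V\times\mathbb Z_N$, join $(i,a)$ to $(j,a+\omega_{ij})$ for each edge $(i,j)$, copying the weights and penalties. The component of $(o,0)$ is a cover with $\Lambda'\le N\Lambda\le7\Lambda^3$. The walk lifts to it and stops at a node whose second coordinate is $Z\bmod N$. An edge changes this coordinate by at most 1. By (13), the lifted walk stops more than $\beta$ hops from $(o,0)$ with probability at least $1/(4\Lambda^2)$.

Let $y$ be the indicator of the nodes more than $\beta$ hops from $(o,0)$. By Lemma 1, the solutions for $y$ and $-y$ differ at $(o,0)$ by at least $1/(2\Lambda^2)$. This node cannot distinguish the two inputs in $k\le\beta$ iterations, so one of them gives the stated error. ■

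*Corollary 1:* Let $\alpha\ge0$ and $\tau'>0$. Suppose that, on every finite connected cover of $\mathcal G$, some algorithm obeying constraint 1) satisfies

$$\|\hat x(k)-x^\star\|_\infty\le(\Lambda')^\alpha\,2^{-k/\tau'}\|y\|_\infty$$

for all $y$ and $k$. Then $\ell\le\max\{3,\ 25(\alpha+1)\tau'\log_2\Lambda\}$.

*Proof:* If $\ell\ge3$, apply Theorem 2 with $k=\lfloor(\ell-1)/2\rfloor\ge\ell/5$. Since $\Lambda\ge3$, we get $2^{k/\tau'}\le4\Lambda^2(7\Lambda^3)^\alpha\le\Lambda^{5\alpha+4}$. ■

### B. Upper Bounds

Let $\rho$ be the spectral radius of $I-D^{-1}A$. Let $\lambda_2$ be the second smallest eigenvalue of the normalized Laplacian of the unweighted graph $\mathcal G$. Bounds on flow length by expansion, related to the last one below, appear in [10] and [12].

*Theorem 3:* For arbitrary weights and penalties:

1) $\ell\le n$, and $\ell\le d+1$ if $\mathcal G$ is acyclic.
2) $\ell=O\big((1-\rho)^{-1/2}\log\Lambda\big)$.

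In the uniform case, for all $\gamma$ and $w_i$:

3) $\ell=O\big((1-\eta)^{-1/2}\log\Lambda\big)$.
4) $\ell\le1+\min\big\{\sqrt{md},\ 2(n^2d)^{1/3},\ 4(2+\ln(md))/\sqrt{\lambda_2}\big\}$.

*Proof:* 1) The paths in Lemma 1 are simple, and each ends with one ground link.

2) The positive Perron vector of $I-D^{-1}A$ lifts to every cover, so all covers have the same $\rho$. On each of them, $D^{-1}A$ has its spectrum in $[1-\rho,1+\rho]$. Chebyshev iteration from $x=0$ obeys constraint 1). After $k$ iterations its error in the $D$-norm is at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k\|x^\star\|_D$, where $\kappa=(1+\rho)/(1-\rho)$ [5]. Passing to the maximum norm costs a factor $\sqrt{\Lambda'}$. Now apply Corollary 1 with $\alpha=2$ and $\tau'=\sqrt\kappa$.

3) As $n\ge3$, each leaf $j$ is adjacent to a nonleaf $i$, and $x_j^2\le2(x_i-x_j)^2+2x_i^2$. Each nonleaf has $\gamma|\mathcal N_i|\le2w_i\eta/(1-\eta)$. Hence, for every $x$,

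$$x^TDx\le x^TWx+2\gamma x^TLx+3\gamma\sum_{i\text{ nonleaf}}|\mathcal N_i|x_i^2\le\frac6{1-\eta}\,x^TAx.$$

So $1-\rho=\lambda_{\min}(D^{-1}A)\ge(1-\eta)/6$, and 2) applies.

4) We have $\gamma LA^{-1}\mathbf e_i=\sum_j\Pi_{ij}(\mathbf e_i-\mathbf e_j)$. On the edges, $F\mathbf e_i$ is therefore a convex combination of unit currents between two nodes of $\mathcal G$ with unit conductances. The ground links contribute 1. It thus suffices to bound $\|f\|_1$ for one such current $f$, with potential $\phi$. Both $\|f\|_2^2$ and $\max\phi-\min\phi$ equal an effective resistance, which is at most $d$. This gives $\|f\|_1\le\sqrt{md}$.

For the second bound, list the nodes by decreasing potential. Call the difference between the positions of an edge's ends its *span*. The current $f$ is a convex combination of descending paths, and the spans on each path sum to at most $n$. Edges of span greater than $b$ therefore carry at most $n/b$ in total. There are at most $nb$ other edges, and they carry at most $\sqrt{nbd}$. Take $b=(n/d)^{1/3}$.

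For the third bound, shift $\phi$ so that each of $\{\phi>0\}$ and $\{\phi<0\}$ has at most half the total degree. Let $\psi=\max(\phi,0)\le d$ and $Q=\sum_{(a,b)\in\mathcal E}(\sqrt{\psi_a}-\sqrt{\psi_b})^2$. An edge $e=(a,b)$ with $\psi_a>\psi_b$ contributes at most

$$\min\{\psi_a,\ |f_e|(1-\psi_b/\psi_a)\}$$

to $Q$. Edges with $\psi_a<1/m$ contribute at most 1 in total. Consider the remaining edges on one descending path. Bound $1-\psi_b/\psi_a$ by 1 on the last of them, and by $\ln(\psi_a/\psi_b)$ on the others. The sum is at most $1+\ln(md)$. Averaging over the paths gives $Q\le2+\ln(md)$.

The support of $\psi$ has at most half the total degree, so the variational formula for $\lambda_2$ gives $\sum_a|\mathcal N_a|\psi_a\le2Q/\lambda_2$. By the Cauchy–Schwarz inequality,

$$\sum_{(a,b)\in\mathcal E}|\psi_a-\psi_b|\le\Big(2Q\sum_a|\mathcal N_a|\psi_a\Big)^{1/2}\le\frac{2Q}{\sqrt{\lambda_2}}.$$

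The same argument applies to $\max(-\phi,0)$, and the two sums add up to $\|f\|_1$. ■

## V. Distributed Algorithm Without Global Knowledge

We now let the nodes try all parameters, dividing time among them as in Levin's universal search [20]. Each node selects a result using nearby residuals only. For integers $a,b\ge1$, write $\tau_{ab}=\tau(2^a,2^b)$.

**Algorithm 2** Distributed Algorithm Without Global Knowledge

**Inputs:** The local data only.

**Outputs:** $\hat x_i(k)$ is the value selected by node $i$ in the last completed stage, or 0 if there is none.

**Initialization:** Set $M_i=|y_i|$. In every iteration, replace $M_i$ by the maximum of its own and its neighbors' values.

**Main loop:** For $K=1,2,4,\dots$, *stage* $K$ occupies iterations $K+1,\dots,2K$. During it, node $i$ uses as $M$ the value of $M_i$ after iteration $K$, and a quotient by $\sigma=0$ is read as 0. Let $R_{ab}=\lfloor K/(2(a+b)^3)\rfloor$. For each pair with $R_{ab}\ge1$, in order of $a+b$ and then of $a$:

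1) Run Algorithm 1 with $\bar\ell=2^a$ and $J=2^b$ for $R_{ab}$ iterations. Call the result $x^{ab}$.
2) In one iteration, compute $g^{ab}=y-W^{-1}Ax^{ab}$.
3) In $R_{ab}$ iterations of taking maxima over neighbors, compute the *score*
$$S_i^{ab}=M2^{-\lfloor R_{ab}/\tau_{ab}\rfloor}+\max_{j:\ \mathrm{dist}(i,j)\le R_{ab}}|g_j^{ab}|.$$

Node $i$ selects a value $x_i^{ab}$ with the smallest score.

The trials fit into the stage, because $\sum_{a,b\ge1}(a+b)^{-3}<1/2$ gives $\sum3R_{ab}<K$. They run one at a time, and each node keeps only its best score and value. The three constraints therefore still hold, with at most three numbers per message.

Let $(a_*,b_*)$ be the smallest positive integers with $2^{a_*}\ge\ell$ and $2^{b_*}\ge4+\log_2\Lambda$. By (8),

$$\tau_*:=\tau_{a_*b_*}=O(\ell\log^2\Lambda). \tag{14}$$

Different nodes may select different trials. The following lemma shows why this is harmless.

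*Lemma 4:* Let $\|y\|_\infty\le M$, $\|x\|_\infty\le4M$, and $g=y-W^{-1}Ax$. For every node $i$ and integer $R\ge0$,

$$|x_i-x_i^\star|\le\max_{j:\ \mathrm{dist}(i,j)\le R}|g_j|+5\Lambda M\,2^{-\lfloor R/\tau_*\rfloor}.$$

*Proof:* Run Algorithm 1 with parameters $(2^{a_*},2^{b_*},1)$ on the indicator of the nodes more than $R$ hops from $i$. After $R$ iterations, node $i$ outputs what it would for zero data, namely 0. Theorem 1 then gives

$$\sum_{j:\ \mathrm{dist}(i,j)>R}\Pi_{ij}\le2^{-\lfloor R/\tau_*\rfloor}.$$

For the original data, $x^\star-x=\Pi g$, and $\|g\|_\infty\le\Lambda\|x^\star-x\|_\infty\le5\Lambda M$ by Lemma 1. Split the sum $(\Pi g)_i$ at distance $R$. ■

We can now state the main result.

*Theorem 4:* On every network of Section II, Algorithm 2 satisfies

$$|\hat x_i(k)-x_i^\star|\le24\Lambda^2\|y\|_\infty\,2^{-k/\tau}\qquad\forall\,i\in\mathcal V,\ k\ge4d, \tag{15}$$

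where $\tau=8\tau_*\log_2^3\tau_*$ and $\tau_*=O(\ell\log^2\Lambda)$. If the nodes instead initialize $M_i$ to a common bound $M\ge\|y\|_\infty$, then (15) holds for all $k\ge0$, with $M$ in place of $\|y\|_\infty$.

*Proof:* In the second case, the claim is trivial for $k<2$. Otherwise the last completed stage has $K>k/4$. In the first case $K>d$, so all nodes use $M=\|y\|_\infty$. In both cases $M$ is therefore common to all nodes and bounds the data. If $M=0$, all estimates are exact, so assume $M>0$.

Put $h=\lfloor K/(2\tau_*\log_2^3\tau_*)\rfloor\ge k/\tau-1$. It suffices to bound the error by $12\Lambda^2M2^{-h}$. For $h=0$ this follows from (9), so let $h\ge1$.

If $\tau_{ab}\le\tau_*$, then $a+b\le\log_2\tau_*$ by (8), and hence

$$\lfloor R_{ab}/\tau_*\rfloor\ge h. \tag{16}$$

In particular, the pair $(a_*,b_*)$ is tried. By Theorem 1 and Lemma 1, its score is at most $(1+\Lambda)M2^{-h}$ at every node. The pair $(a,b)$ selected by node $i$ thus has $S_i^{ab}\le2\Lambda M2^{-h}$. By (9) and Lemma 4,

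$$|x_i^{ab}-x_i^\star|\le S_i^{ab}+5\Lambda M2^{-\lfloor R_{ab}/\tau_*\rfloor}.$$

If $\tau_{ab}\le\tau_*$, the last term is at most $5\Lambda M2^{-h}$ by (16). If $\tau_{ab}>\tau_*$, it is at most

$$5\Lambda M2^{-\lfloor R_{ab}/\tau_{ab}\rfloor}\le5\Lambda S_i^{ab}\le10\Lambda^2M2^{-h}.$$

Either way the error is at most $12\Lambda^2M2^{-h}$. ■

*Remark 2:* For the uniform problem of [1], Theorems 3 and 4 give the halving time

$$\min\Big\{\frac1{\sqrt{1-\eta}},\ \frac1{\sqrt{1-\rho}},\ \frac1{\sqrt{\lambda_2}},\ \sqrt{md},\ (n^2d)^{1/3}\Big\}\cdot\mathrm{polylog}\,\Lambda.$$

The nodes know none of these quantities.

*Remark 3:* Because of the logarithms and constants, (1) can be better than (15) when $1/(1-\eta)$ is small. Both rates can be kept. The proof of [1, Lemma 5] permits $r_{\max}=2\|y\|_\infty/(1-\eta)$, and the maxima $\eta$ and $\|y\|_\infty$ can be learned in $d$ iterations. A node can then run both algorithms and project its estimate onto the interval certified by (1). This preserves (15) and gives (1), with this $r_{\max}$, up to a factor of 2.

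## VI. Illustrative Examples

### A. A Chain of Cliques

Arrange $t\ge4$ cliques of $t$ nodes in a row, and join consecutive cliques by one bridge edge. Thus $n=t^2$. Take $w_i=1$ and $\gamma=t$, and inject a unit current at any node.

All bridge currents point away from the source. A unit current between two nodes of a clique has $\ell_1$ norm below 2 and potential range $2/(\gamma t)$. So if current $a$ enters a clique, its edges carry at most $2a$ in total, and its potentials differ by at most $2a/t^2$.

Suppose current $a'$ leaves a clique other than the source clique through the next bridge. The exit node then has potential at least $a'/t$. The current lost to the ground is the sum of the potentials in the clique, so $a-a'\ge a'-2a/t$. This gives $a'\le3a/4$. The bridges therefore carry at most 4 in total, and $\ell\le1+2+3\cdot4=15$.

Here $\Lambda=O(n^2)$, both $1-\eta$ and $1-\rho$ have order $1/n$, and $d\ge t-1$. The guarantees compare as follows.

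| Method | Order of the guaranteed halving time |
|---|---|
| Belief propagation [1], [3] | $n$ |
| Tuned Chebyshev iteration [5] | $\sqrt n$ |
| Solvers with identifiers [8], [9] | $n^{1/2+o(1)}$ |
| Algorithm 1 | $\log^2n$ |
| Algorithm 2 | $\log^2n\,(\log\log n)^3$ |

### B. Approaching the Exact Average

Take any graph with $w_i=1$, a uniform penalty, and $\|y\|_\infty\le1$. The vector $\gamma Lx^\star=y-x^\star$ sums to zero, and its positive entries sum to at most $n$. Effective resistances are at most $d$, so the entries of $x^\star$ differ by at most $nd/\gamma$. Their mean is the average of the data.

The choice $\gamma=nd/\varepsilon$, with $0<\varepsilon<1$, thus gives bias at most $\varepsilon$. For this penalty, the halving time of (1) is $\Omega(nd/\varepsilon)$. By Theorems 3 and 4, Algorithm 2 is within $2\varepsilon$ of the average after $(n^2d)^{1/3}\,\mathrm{polylog}(n/\varepsilon)$ iterations.

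## VII. Conclusion

Under the constraints of [1], a synchronous network can solve the relaxed consensus problem with a halving time bounded by its flow length times a factor polylogarithmic in $\Lambda$. No identifiers, randomness, or global knowledge are needed.

Several limitations remain. The constants are large and have not been optimized, and finite precision has not been analyzed. On trees our algorithms converge exponentially, whereas the algorithm of [1] terminates exactly. The lower bound concerns a cover of the given network, so it does not exclude faster algorithms that exploit global structure. Whether the factor $\log^2\Lambda$ in Theorem 1 can be reduced is open.
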